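# A Multiscale Optimistic Gradient Tracking Method for Distributed Minimax Optimization with Near-Optimal Message Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider strongly convex-strongly concave minimax optimization with condition number $\kappa$ over a network of $n$ nodes and diameter $D$. The ADOGT method of Huang, Xu, Chen and Johansson uses a worst-case optimal number of communication rounds, but it keeps every node and every link busy. We propose a randomized multiscale optimistic gradient tracking method (MOGT) that retains its $\mathcal O(\kappa\log\epsilon^{-1})$ iterations and, up to a factor $\log n$, its number of rounds. Over the whole network, MOGT evaluates $\mathcal O((n+\kappa\sqrt n)\log\epsilon^{-1})$ gradients and sends
$$\mathcal O\big((n+\kappa\min\{\sqrt{nD},\ \Gamma\log^2n\})\log\epsilon^{-1}\big)$$
messages, where $\Gamma$ is an explicit measure of the volume growth of the graph. On a square grid, the coefficient of $\kappa$ falls from $n^{3/2}$ for ADOGT to $\sqrt n\log^2n$. For span methods, we prove that both counts are optimal on every graph up to polylogarithmic factors in $n$. When $\kappa\ge\sqrt n$, the numbers of rounds, gradients and messages are simultaneously optimal up to constants in the worst case over graphs of given size and diameter.

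## I. Introduction

Robust learning, adversarial training and zero-sum games lead to saddle-point problems whose data are often held by many devices. When these devices run on batteries or share their links, the total amount of work matters as much as the elapsed time.

We study the problem
$$\min_{x\in\mathbb R^p}\max_{y\in\mathbb R^d}\ f(x,y):=\frac1n\sum_{i=1}^nf_i(x,y),\tag{1}$$
where $f_i$ is known only to node $i$ of a graph $\mathcal G=([n],\mathcal E)$, and $f$ is strongly convex-strongly concave (SC-SC).

Gradient tracking gives linear convergence for (1) however much the $f_i$ differ [2]. Huang et al. [1] combined it with optimistic steps. Their accelerated method, ADOGT, needs $\mathcal O(\kappa\log\epsilon^{-1})$ iterations and $\mathcal O(\kappa\sqrt\chi\log\epsilon^{-1})$ rounds. Here $\chi=1/(1-\sqrt{\rho_W})$ and $\rho_W=\|W-\mathbf 1\mathbf 1^\top/n\|_2^2$ for the doubly stochastic weight matrix $W$. Kovalev et al. [3] obtained the same orders for variational inequalities, and the lower bound of Beznosikov et al. [4] matches both. That bound, however, charges the same for a round in which one link is active as for a round in which all are. In total, ADOGT spends $\mathcal O(n\kappa\log\epsilon^{-1})$ gradients and $\mathcal O(|\mathcal E|\kappa\sqrt\chi\log\epsilon^{-1})$ messages.

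Two known devices reduce these totals. Running the extragradient method over a spanning tree [4] takes $\mathcal O(n\kappa\log\epsilon^{-1})$ messages. Variance reduction [5], [6], [3] takes $\mathcal O((n+\kappa\sqrt n)\log\epsilon^{-1})$ gradients. On a star it also takes that many messages [7], but its gossip-based version [8] still uses every link, and routing each sample to a server can cost an extra factor $D$. The lower bounds are also incomplete. The $\kappa\sqrt n$ bounds of [9], [3] assume only mean-square smoothness. When every $f_i$ is smooth, as in [1], the bound of [9] has order $n+\kappa$. Message counts have been studied for minimization [10], and graph-by-graph optimality for other network problems [11], [12], but we know of no such characterization for (1).

We propose MOGT, which tracks the global gradient on a hierarchy of time scales. Small samples of nodes are contacted often. Large samples, which are cheaper per node to reach, are contacted rarely. MOGT converges linearly with a network-independent stepsize (Theorem 1) and has the costs stated in the abstract (Theorem 2). Its gradient count equals the best known one, while its message count is polynomially smaller than those of all the above methods on grids of dimension two or more. We then prove lower bounds on every graph under the assumptions of [1] (Theorem 3). For span methods, they also show that $\kappa\sqrt n$ gradients remain necessary when every $f_i$ is smooth.

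These gains have a price. MOGT is randomized, it requires knowledge of the graph, and one node acts as a coordinator. On some graphs, such as expanders, it uses a factor $\mathcal O(\log n)$ more rounds than ADOGT.

**Paper organization.** Section II describes the model and the algorithm. Section III proves the upper and lower bounds, Section IV evaluates them on standard networks, and Section V concludes. The supporting lemmas are proved in the appendix.

**Notations.** We write $z=(x,y)$, $F_i=(\nabla_xf_i,-\nabla_yf_i)$ and $F=\frac1n\sum_iF_i$. Norms are Euclidean, and $\|\xi\|_{\mathbb E}=(\mathbb E\|\xi\|^2)^{1/2}$. The graph distance is $\operatorname{dist}$, and $B(i,r)=\{i':\operatorname{dist}(i,i')<r\}$. The letter $c$ denotes a positive absolute constant, and $\mathcal O(\cdot)$ hides only absolute constants.

## II. Problem Formulation and Algorithm Design

### A. Distributed Minimax Optimization Problem

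**Assumption 1 (Convexity and concavity).** The average $f$ is $\mu$-strongly convex in $x$ and $\mu$-strongly concave in $y$, with $\mu>0$.

**Assumption 2 (Smoothness).** Every $F_i$ is $L$-Lipschitz.

**Assumption 3 (Graph connectivity).** The graph is undirected and connected, and $n\ge2$.

The assumptions of [1] imply these after $L$ is multiplied by $\sqrt2$. The operator $F$ is $\mu$-strongly monotone, and its unique zero $z^*$ solves (1). Put $\kappa=L/\mu$. For $0<\epsilon<1/4$ and a common starting point $z_0$, we call $\hat z$ an *$\epsilon$-solution* if
$$\mathbb E\|\hat z-z^*\|^2\le\epsilon\|z_0-z^*\|^2 .$$

In one round, each node may transmit to any of its neighbors. A *message* is one transmission over one edge. We count the rounds $R$, the messages $M$ and the gradient evaluations $N$, the last two over the whole network. A message of our algorithm carries at most two vectors of $\mathbb R^{p+d}$, as in [1]. Our lower bounds allow messages of any size.

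Given a root $o\in[n]$, set $\omega_o=0$ and define
$$\omega_i=\max_{0<r\le\operatorname{dist}(i,o)}r\sqrt{\frac n{|B(i,r)|}}\quad(i\ne o),\qquad \Gamma=\min_o\Big(\frac1n\sum_{i=1}^n\omega_i^{2/3}\Big)^{3/2}.\tag{2}$$
The maximum is attained at an integer $r$, for which $|B(i,r)|\ge r$. Hence
$$\sqrt n/3\le\Gamma\le\sqrt{nD}.$$
If $|B(i,r)|\ge cr^2$ for all $i$ and all $r\le D$, then $\Gamma=\Theta(\sqrt n)$.

### B. Algorithm Design

The coordinator is a root attaining the minimum in (2). For an accuracy $v\in(0,1]$, let
$$\lambda_i=\max\{1,(\omega_i/\Gamma)^{2/3}\},\qquad \pi_i=\min\Big\{1,\frac2{nv^2\lambda_i}\Big\}.$$
Note that $\sum_i\lambda_i\le2n$. A *survey of accuracy $v$* puts each node $i$ into a set $S$ independently with probability $\pi_i$, and returns the importance-weighted sum
$$\widehat F_v(z,w)=\sum_{i\in S}\frac{F_i(z)-F_i(w)}{n\pi_i}.$$
Its mean is $F(z)-F(w)$, and its variance is at most
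$$\frac{L^2\|z-w\|^2}{n^2}\sum_i\Big(\frac1{\pi_i}-1\Big)\le v^2L^2\|z-w\|^2.\tag{3}$$
The coordinator sends $(z,w)$ down a tree that contains $S$, and partial sums travel back up. Lemma 3 constructs this tree. The nodes know the graph and share the random bits, so each can determine its role in it.

The coordinator stores snapshots $w^0,\dots,w^J$ and trackers $u^j\approx F(w^j)$. Level $j$ is refreshed once in $2^j$ iterations on average. Choose positive accuracies with
$$\sum_{j=0}^{J-1}2^jv_j\le\frac14.\tag{4}$$
Set $v_J=0$, $\theta_j=v_{j-1}+v_j$ for $1\le j\le J$, and $\theta_0=1-\sum_{j\ge1}\theta_j$. Then
$$\theta_0\ge\frac12\ge v_0,\qquad\sum_{j\ge1}2^j\theta_j\le\frac34.\tag{5}$$

**Algorithm 1: Multiscale Optimistic Gradient Tracking (MOGT)**

*Initialization:* Choose $\gamma>0$ and set $\eta=\min\{\gamma\mu/2,\,2^{-J-1}\}$. Compute $F(z_0)$ over a breadth-first spanning tree. Set $w_0^j=z_0$ and $u_0^j=u_{-1}^0=F(z_0)$ for all $j$.

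*For $k=0,\dots,K-1$:*

1. Take an optimistic step from the weighted snapshots:
$$z_{k+1}=\sum_{j=0}^J\theta_jw_k^j-\gamma\big(u_k^0+(1-\eta)(u_k^0-u_{k-1}^0)\big).$$
2. Independently of the past, draw $\ell\in\{0,\dots,J\}$ with $\Pr(\ell\ge j)=2^{-j}$ for $0\le j\le J$.
3. If $\ell=J$, compute $g=F(z_{k+1})$ over the spanning tree. Otherwise run a fresh survey and set $g=u_k^{\ell+1}+\widehat F_{v_\ell}(z_{k+1},w_k^{\ell+1})$.
4. Set $(w_{k+1}^j,u_{k+1}^j)=(z_{k+1},g)$ for $j\le\ell$, and leave the other levels unchanged.

*Output:* Broadcast $z_K$ to all nodes.

Step 1 combines operator extrapolation [13] with the pull toward a randomly refreshed snapshot used in [6], [3]. Nested snapshots were introduced for nonconvex minimization by Zhou, Xu and Gu [14]. Here the nesting serves to reduce traffic: level $j$ samples roughly $4^j$ nodes, but Lemma 3 reaches them with roughly $2^j\Gamma$ edges.

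## III. Convergence Analysis

Since $w_k^0=z_k$, we abbreviate
$$Z_k^j=\mathbb E\|w_k^j-z^*\|^2,\qquad Z_k=Z_k^0,\qquad \Delta_k=u_k^0-u_{k-1}^0,$$
$$C_k=\mathbb E\langle\Delta_k,z_k-z^*\rangle,\qquad V_k=\sum_{j=0}^J\theta_j\,\mathbb E\|z_k-w_{k-1}^j\|^2,\qquad V_0=0.$$

### A. Linear Convergence

We use the Lyapunov function
$$\Psi_k=(\theta_0+\gamma\mu)Z_k+\sum_{j=1}^Jb_jZ_k^j-2\gamma C_k+\frac12V_k,\qquad b_j=\frac{\theta_j}{2^{-j}-\eta}.$$

**Theorem 1.** *Under Assumptions 1–3 and (4), MOGT with $\gamma\le1/(20L)$ satisfies, for all $k\ge0$,*
$$\mathbb E\|z_k-z^*\|^2\le9(1-\eta)^k\|z_0-z^*\|^2.$$

*Proof.* Lemma 2 and the stepsize bound give
$$(1+2\gamma\mu)Z_{k+1}-2\gamma C_{k+1}+\tfrac12V_{k+1}\le\sum_{j=0}^J\theta_jZ_k^j-2\gamma(1-\eta)C_k+\tfrac3{10}V_k.\tag{6}$$
By step 4,
$$Z_{k+1}^j-2^{-j}Z_{k+1}=(1-2^{-j})Z_k^j.$$
Multiply this identity by $b_j$, sum over $j\ge1$, and add the result to (6).

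Since $\eta\le2^{-J-1}$, (5) gives $\sum_jb_j\le3/2$. Therefore
$$\sum_j2^{-j}b_j=1-\theta_0+\eta\sum_jb_j\le1-\theta_0+\gamma\mu,$$
so the resulting left side is at least $\Psi_{k+1}$. On the right side,
$$\theta_j+(1-2^{-j})b_j=(1-\eta)b_j,\qquad\theta_0\le(1-\eta)(\theta_0+\gamma\mu),\qquad\tfrac3{10}\le\tfrac12(1-\eta).$$
Hence $\Psi_{k+1}\le(1-\eta)\Psi_k$.

By Lemma 1, $2\gamma|C_k|\le8\gamma L\sqrt{V_kZ_k}\le(V_k+Z_k)/5$, and so $\Psi_k\ge0.3Z_k$. Finally, $C_0=V_0=0$ gives $\Psi_0\le2.55Z_0$. ∎

### B. Communication and Gradient Complexity

For $a\in\{1,D\}$ let $j_a=\log_2\sqrt{n/a}$. We choose
$$\gamma=\frac1{20L},\quad J=\big\lceil\log_2\min\{2\kappa,\sqrt n\}\big\rceil,\quad v_j=\frac{2^{-j}}{120}\Big(\frac1J+2^{-|j-j_1|/4}+2^{-|j-j_D|/4}\Big)\ \ (j<J).\tag{7}$$

**Theorem 2.** *Under Assumptions 1–3, MOGT with the parameters (7) delivers an $\epsilon$-solution to every node after $K=\lceil40\kappa\ln(9/\epsilon)\rceil$ iterations. Its costs are*
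$$R=\mathcal O(\kappa D\log\epsilon^{-1}),\qquad\mathbb EN=\mathcal O\big((n+\kappa\sqrt n)\log\epsilon^{-1}\big),$$
$$\mathbb EM=\mathcal O\Big(\big(n+\kappa\min\{\sqrt{nD},\ \Gamma\log^2n\}\big)\log\epsilon^{-1}\Big).$$

*Proof.* We have $\sum_j2^{-|j-j_a|/4}\le2/(1-2^{-1/4})<13$, so (4) holds. Also $2^J\le4\kappa$, so $\eta=1/(40\kappa)$. Theorem 1 now gives the accuracy.

By Lemma 3, an iteration takes at most $4D$ rounds. Initialization and output cost $\mathcal O(D)$ rounds and $\mathcal O(n)$ messages and gradients. Level $J$ costs $\mathcal O(n2^{-J})=\mathcal O(n/\kappa+\sqrt n)$ messages and gradients per iteration in expectation.

A level $j<J$ is drawn with probability at most $2^{-j}$. For $a\in\{1,D\}$,
$$\sum_{j<J}2^{-j}\min\Big\{n,\frac{2a}{v_j^2}\Big\}\le\sum_{j\ge j_a}n2^{-j}+\mathcal O(a)\sum_{j<j_a}2^{(j+j_a)/2}=\mathcal O(\sqrt{na}).$$
A survey uses two gradients per sampled node and two messages per tree edge. By Lemma 3, the case $a=1$ thus bounds the expected gradients per iteration, and the case $a=D$ bounds the expected messages. The same lemma also bounds the latter by
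$$\sum_{j<J}2^{-j}\,\mathcal O(\Gamma/v_j)=\mathcal O(\Gamma J^2)=\mathcal O(\Gamma\log^2n).$$
Multiplying by $K$ and using $\Gamma\ge\sqrt n/3$ proves the theorem. ∎

**Remark 1.** For every weight matrix admitted in [1], we have $D\le1+\sqrt\chi\ln(2n)$, by the Chebyshev argument of [15]. Indeed, a degree-$t$ polynomial in $(W+W^\top)/2$ approximates $\mathbf 1\mathbf 1^\top/n$ within $2e^{-t/\sqrt\chi}$ in spectral norm. Once this is below $1/n$, that matrix has no zero entry, so $D\le t$. The round bound of Theorem 2 therefore exceeds that of ADOGT by at most a factor $\mathcal O(\log n)$. On rings and grids of fixed dimension, $D=\mathcal O(\sqrt\chi)$ and nothing is lost.

### C. Optimality

We use the algorithm class of [4], on which the optimality claim of [1] rests, with messages counted individually. In a *span method*, node $i$ holds subspaces $X_i$ and $Y_i$, initially $\{0\}$.

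- An evaluation at $(x,y)\in X_i\times Y_i$ adds $\nabla_xf_i(x,y)$ to $X_i$ and $\nabla_yf_i(x,y)$ to $Y_i$.
- A message adds the sender's subspaces to the receiver's.
- The output lies in $(\sum_iX_i)\times(\sum_iY_i)$.

All choices may be adaptive and random. With $z_0=0$, both ADOGT and MOGT are span methods.

An *$(s,m,r)$-packing* consists of $s\ge2$ sets of $m$ nodes each, at pairwise distance at least $r$, where $r\ge1$ is an integer. Let $\Pi$ be the largest value of $rs^{3/2}m/n$ over all packings. The packing by singletons and Lemma 4 give
$$\Pi\ge\max\{\sqrt n,\ c\,\Gamma/\log^4n\}.\tag{8}$$

**Theorem 3.** *Let $\kappa\ge2$ and $\mathcal L=\ln(1/(4\epsilon))$. On every connected graph, and for each of the bounds*
$$\mathbb EN\ge c\Big(\frac n{\log n}+\kappa\sqrt n\Big)\mathcal L-2n,\qquad\mathbb EM\ge c\Big(\frac n{\log n}+\kappa\Pi\Big)\mathcal L-2n,$$
*there is a finite-dimensional problem on which every span method returning an $\epsilon$-solution obeys that bound. In this problem, every $f_i$ is $\mu$-SC-SC and satisfies Assumption 2.*

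*Moreover, for all integers $2\le D<n$, some graph with $n$ nodes and diameter at most $D$ has $\Pi\ge c\sqrt{nD}$ and carries such a problem for which $\mathbb ER\ge c\kappa D\mathcal L-2D$.*

*Proof.* Fix a packing $A_1,\dots,A_s$ and take the problem of Lemma 5. Its coordinates are words over $[s]$. A gradient evaluation in $A_a$ can extend a word only by prepending the letter $a$. We call it the full problem and denote its solution by $z^*$.

Restrict $x$ and $y$ to words of length at most $H$. This only projects the gradients onto fewer coordinates, so the support arguments below remain valid. The restricted solution $z_H^*$ satisfies, for every $z$ in the restricted space,
$$\mu\|z_H^*-z^*\|^2\le\langle F(z_H^*),z-z^*\rangle\le L\|z_H^*-z^*\|\,\|z-z^*\|.$$
Thus $z_H^*\to z^*$. We fix $H$ so large that every $\epsilon$-solution of the restricted problem has $\mathbb E\|\hat z-z^*\|^2\le2\epsilon\|z^*\|^2$.

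Suppose the output is supported on subsequences of a random string of length $Q$. Lemma 5 and Jensen's inequality give
$$\mathbb EQ\ge\frac s{11}\Big(\frac{\mathcal L}{2\vartheta}-1\Big),\qquad\vartheta\le\sinh\vartheta\le\frac{\sqrt2\,n}{\kappa m\sqrt s}.\tag{9}$$
For the packing by singletons we also have $\vartheta\le\ln(1+2\sinh\vartheta)\le\ln(2n)$.

For a string $a_q\cdots a_1$, let $\mathcal S_q$ be the set of words that are subsequences of it. This set contains $\mathcal S_{q-1}$ and the empty word. It is also invariant under the involution $P_{a_q}$ of Lemma 5, because a subsequence that does not start with $a_q$ belongs to $\mathcal S_{q-1}$.

*Gradients.* Use the singletons, and let $a_q$ be the node that makes the $q$th evaluation. By induction, all subspaces are supported on $\mathcal S_q$ after $q$ evaluations. Hence (9) holds with $Q=N$, and the two estimates of $\vartheta$ give the first bound.

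*Messages.* For integers $0\le h<\lceil r/2\rceil$, let $U_a^h=\{i:\operatorname{dist}(i,A_a)\le h\}$. Regions with different $a$ are disjoint. The largest region around each $A_a$ has at least $r/2$ nodes, so $rs\le2n$.

A message that enters $U_a^h$ from outside is received at distance exactly $h$ from $A_a$. Each message therefore enters at most one region. In every run there is thus an $h$ such that at most $2M/r$ messages enter $U_1^h,\dots,U_s^h$.

Form a string with $a_q=q$ for $q\le s$. Then record the letter $a$ whenever a message enters $U_a^h$, ordering simultaneous messages arbitrarily. At all times:

- every subspace is supported on the current set $\mathcal S_q$;
- the subspaces held in $U_a^h$ are supported on $\mathcal S_{q(a)}$, where $q(a)$ is the most recent position of $a$.

Messages preserve both properties by construction. Evaluations in $U_a^h$ preserve them because $\mathcal S_{q(a)}$ is $P_a$-invariant. Evaluations outside all regions can add only the empty word.

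Hence (9) holds with $Q\le s+2M/r$, which yields
$$\mathbb EM\ge\frac{rs\,\mathcal L}{44\,\vartheta}-2n.$$
Take the better of the singletons and a packing attaining $\Pi$. This proves the second bound.

*The extremal graph.* Attach $s=\lfloor(n-1)/r\rfloor\ge2$ paths of $r=\lfloor D/2\rfloor$ nodes each to a center, and attach the remaining nodes as one shorter path. The outer $\lceil r/2\rceil$ nodes of the long paths form a packing with separation at least $r$ and $sm\ge(n-1)/4$. Thus $\Pi\ge c\sqrt{nD}$.

For the rounds, merge these sets into two groups $A_1,A_2$ of $\lfloor s/2\rfloor$ sets each. For this new packing, $1/\vartheta\ge c\kappa$. If node $i$ holds a word of length $t\ge1$ with first letter $a$, then at least
$$(t-1)r+\min\{r,\operatorname{dist}(i,A_a)\}$$
rounds have passed. This follows by induction, as it is preserved by sending a message, by prepending a letter and by deleting one. So no word is longer than $1+R/r$. Lemma 5 and Jensen's inequality give $2\epsilon\ge e^{-2\vartheta(2+\mathbb ER/r)}$, and the last claim follows. ∎

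**Remark 2.** By (8), the message count of MOGT is optimal within $\mathcal O(\log^6n)$ on every graph as $\epsilon\to0$. The gap is $\mathcal O(\log^2n)$ when $\Gamma=\Theta(\sqrt n)$. If $\kappa\ge\sqrt n$, the subtracted terms are negligible for all $\epsilon$ below an absolute constant. The gradient count is then optimal up to a constant on every graph. In the same regime, the worst-case complexities over graphs with $n$ nodes and diameter at most $D$ are
$$\Theta(\kappa D\log\epsilon^{-1})\ \text{rounds},\quad\Theta(\kappa\sqrt n\log\epsilon^{-1})\ \text{gradients},\quad\Theta(\kappa\sqrt{nD}\log\epsilon^{-1})\ \text{messages},$$
and MOGT attains all three together.

## IV. Examples

This section compares the bounds analytically; we report no simulations. The table lists the order of the message count divided by $\kappa\log\epsilon^{-1}$, for $\kappa\ge\sqrt n$.

| Method | Ring | Square grid | Cubic grid | Bounded-degree expander |
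|---|---|---|---|---|
| ADOGT [1], and [3] | $n^2$ | $n^{3/2}$ | $n^{4/3}$ | $n$ |
| Extragradient on a tree [4] | $n$ | $n$ | $n$ | $n$ |
| One-snapshot variance reduction | $n$ | $n^{3/4}$ | $n^{2/3}$ | $\sqrt n\log n$ |
| **MOGT (Theorem 2)** | $n$ | $\sqrt n\log^2n$ | $\sqrt n\log^2n$ | $\sqrt{n\log n}$ |
| **Lower bound (Theorem 3)** | $n$ | $\sqrt n$ | $\sqrt n$ | $\sqrt n$ |

The third row is our own routing of the minibatch method of [3]. Each iteration reaches $\sqrt n$ random nodes along a smallest connecting tree. On a $q$-dimensional grid, such a tree has about $(\sqrt n)^{1-1/q}n^{1/q}$ edges. The lower bound for the ring uses two opposite arcs of $\lfloor n/4\rfloor$ nodes.

In particular, a planar grid needs only a polylogarithmic factor more messages than a complete graph, although its diameter has order $\sqrt n$.

## V. Conclusion

Tracking the gradient on several time scales preserves the convergence rate of ADOGT while contacting a small part of the network in a typical iteration. The resulting message complexity is governed, up to logarithmic factors, by the parameter $\Gamma$. It remains open to close the logarithmic gaps, including the extra $\log n$ rounds on expanders, and to extend the lower bounds to moderate dimensions and beyond span methods.

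## Appendix: Supporting Lemmas

The first two lemmas control the trackers and one optimistic step.

**Lemma 1 (Gradient tracking error).** *Let $e_k^j=u_k^j-F(w_k^j)$. Under Assumption 2 and (4), for all $k\ge0$,*
$$|\mathbb E\langle e_k^0,z_k-z^*\rangle|\le2LV_k,\qquad\|\Delta_k\|_{\mathbb E}\le4L\sqrt{V_k}.$$

*Proof.* Put $\xi_k^j=e_k^j-e_k^{j+1}$ for $j<J$. Since $e_k^J=0$, we have $e_k^0=\sum_{j<J}\xi_k^j$. We claim that
$$\mathbb E\langle\xi_k^j,w_k^j-z^*\rangle=0,\qquad\mathbb E\|\xi_k^j\|^2\le v_j^2L^2\,\mathbb E\|w_k^j-w_k^{j+1}\|^2.\tag{10}$$
This holds for $k=0$. In an iteration with $\ell<j$, the triple $(\xi^j,w^j,w^{j+1})$ does not change. If $\ell>j$, then $\xi^j$ becomes zero. If $\ell=j$, then $\xi^j$ becomes the error of the fresh survey, which is conditionally centered and obeys (3). As $\ell$ is independent of the past, (10) follows by induction.

The lemma is trivial for $k=0$. For $k\ge1$, let $\delta_j=\|z_k-w_{k-1}^j\|_{\mathbb E}$. Since $w_k^j$ equals $z_k$ or $w_{k-1}^j$, we have $\|z_k-w_k^j\|_{\mathbb E}\le\delta_j$. The triangle inequality through $z_k$ then gives
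$$\|\xi_t^j\|_{\mathbb E}\le Lv_j(\delta_j+\delta_{j+1})\qquad\text{for }t\in\{k-1,k\}.$$
Using the first part of (10),
$$|\mathbb E\langle e_k^0,z_k-z^*\rangle|=\Big|\sum_{j<J}\mathbb E\langle\xi_k^j,z_k-w_k^j\rangle\Big|\le L\sum_{j<J}v_j(\delta_j+\delta_{j+1})\delta_j\le2LV_k.$$
For both values of $t$, we also get $\|e_t^0\|_{\mathbb E}\le L\sum_j\theta_j\delta_j\le L\sqrt{V_k}$. Finally $\delta_0\le\sqrt{2V_k}$, so $\|\Delta_k\|_{\mathbb E}\le L\delta_0+2L\sqrt{V_k}\le4L\sqrt{V_k}$. ∎

**Lemma 2 (Optimality gap).** *Under Assumptions 1–2 and (4), for all $k\ge0$,*
$$(1+2\gamma\mu)Z_{k+1}-2\gamma C_{k+1}+(1-10\gamma L)V_{k+1}\le\sum_{j=0}^J\theta_jZ_k^j-2\gamma(1-\eta)C_k+6\gamma LV_k.$$

*Proof.* Expand each $\|w_k^j-z^*\|^2$ around $z_{k+1}$ and average with the weights $\theta_j$. Step 1 gives
$$Z_{k+1}+V_{k+1}=\sum_j\theta_jZ_k^j-2\gamma\,\mathbb E\langle u_k^0+(1-\eta)\Delta_k,\ z_{k+1}-z^*\rangle.$$
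Substitute $u_k^0=F(z_{k+1})+e_{k+1}^0-\Delta_{k+1}$. By strong monotonicity and Lemma 1, the expected inner product is at least
$$\mu Z_{k+1}-2LV_{k+1}-C_{k+1}+(1-\eta)C_k-\|\Delta_k\|_{\mathbb E}\,\|z_{k+1}-z_k\|_{\mathbb E}.$$
The last product is at most $4L\sqrt{2V_kV_{k+1}}\le3L(V_k+V_{k+1})$. Rearranging proves the lemma. ∎

The next lemma builds the survey trees. It adapts the charging argument for greedy Steiner trees [16] and the shortcutting of [17].

**Lemma 3 (Survey cost).** *A survey of accuracy $v$ has $\mathbb E|S|\le\min\{n,2/v^2\}$. The set $S$ is contained in a tree rooted at $o$, of depth at most $2D$, whose expected number of edges is at most*
$$\min\{n,\ 2D/v^2,\ 780\,\Gamma/v\}.$$

*Proof.* The bound on $\mathbb E|S|$ follows from $\lambda_i\ge1$. Joining $S$ to $o$ within a breadth-first tree gives the first two edge bounds. We construct a second tree that meets the third bound, and use whichever is smaller.

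Let $h_i=v\Gamma\lambda_i^2$. Start with the backbone $\{o\}$ and scan the nodes in nondecreasing order of $\lambda_i$. Let $l_i$ be the distance from $i$ to the current backbone. If $l_i>h_i$, *select* $i$ and attach it by a shortest path. After its scan, every node $i$ is within $h_i$ of the backbone.

Spread the cost $l_i$ of a selected node evenly over $B(i,l_i/4)$. Since $l_i\le\operatorname{dist}(i,o)$, (2) shows that each node $q$ of this ball is charged at most
$$\frac{16\omega_i^2}{nl_i}\le\frac{16\Gamma^2\lambda_i^3}{nl_i}.$$

We must have $\lambda_i\le2\lambda_q$. Otherwise $q$ was scanned earlier and lies within $h_q<l_i/4$ of the backbone, contradicting the definition of $l_i$. Also, with $t=l_i/h_q$, the inequality $l_i>h_i$ gives $\lambda_i\le\lambda_q\sqrt t$. The charge is therefore at most
$$\frac{16\Gamma\lambda_q}{nv}\min\{8/t,\sqrt t\}.$$

If a later node $i'$ also charges $q$, then $l_{i'}\le\operatorname{dist}(i,i')<(l_i+l_{i'})/4$, so $l_{i'}<l_i/3$. The values of $t$ that occur for a fixed $q$ are thus separated by factors of at least $3$. Splitting at $t=4$, the minima sum to at most
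$$\frac2{1-3^{-1}}+\frac2{1-3^{-1/2}}<8.$$
Summing over $q$, the backbone has at most $256\Gamma/v$ edges. Attaching $S$ adds at most $\sum_i\pi_ih_i\le4\Gamma/v$ edges in expectation.

Suppose the resulting tree has $m$ edges. Walk around it from $o$ in $2m$ steps, and after every $D$ steps add a shortest path to $o$. This adds at most $2m$ edges and brings every node of the subgraph within $2D$ of $o$. A breadth-first tree of this subgraph has the required depth and size. ∎

We now relate $\Gamma$ to packings, using Awerbuch's ball-growing procedure [18].

**Lemma 4 (Packings).** *On every connected graph, $\Gamma=\mathcal O(\Pi\log^4n)$.*

*Proof.* Put $\Lambda=4\log_2n$ and fix an integer $r\ge1$. Consider a node set with positive weights whose total is at most $n^2$ times the smallest weight.

Pick a remaining node. Take the least integer $t\ge0$ such that the remaining weight within distance $(t+1)(r-1)$ of it is at most twice the remaining weight within distance $t(r-1)$. Then $t\le2\log_2n$. Declare the inner set a cluster, remove the outer set, and repeat.

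The clusters carry at least half of the weight. They have diameter at most $(r-1)\Lambda$ in $\mathcal G$, and pairwise distance at least $r$. If their sizes are $n\phi_1\ge n\phi_2\ge\cdots$, the definition of $\Pi$ gives
$$\phi_s\le\frac{\Pi}{rs^{3/2}}\qquad(s\ge2).\tag{11}$$

First use equal weights on all nodes and $r=\lceil8\Pi\rceil$. By (11), $\sum_{s\ge2}\phi_s\le1/4$. The largest cluster $A$ therefore has at least $n/4$ nodes, and its diameter is at most $8\Pi\Lambda$.

Choose the root $o$ in $A$, and let $T_\tau=\{i:\operatorname{dist}(i,o)\ge\tau\}$. If $\tau\ge16\Pi\Lambda$, then $\operatorname{dist}(A,T_\tau)\ge\tau/2$, and a two-set packing shows $\Pi\ge\tau|T_\tau|/(4n)$. Hence, for every $\tau$,
$$\tau|T_\tau|/n\le16\Pi\Lambda.\tag{12}$$

Give each $i\in T_\tau$ the weight $\sigma_\tau(i)=n^{-2/3}|B(i,\tau)|^{-1/3}$. Rounding the radius in (2) down to a power of two gives
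$$\Gamma^{2/3}\le2\sum_{\tau=1,2,4,\dots\le D}\tau^{2/3}\sigma_\tau(T_\tau).$$
Cluster $T_\tau$ with these weights and $r=\lceil\tau/\Lambda\rceil$. A cluster containing $i$ lies in $B(i,\tau)$, so the $s$th cluster has weight at most $\phi_s^{2/3}$. Using (12) for $s=1$ and (11) for $s\ge2$,
$$\tau^{2/3}\sigma_\tau(T_\tau)\le2\sum_s(\tau\phi_s)^{2/3}\le2(16\Pi\Lambda)^{2/3}\sum_{s\le n}\frac1s.$$
Thus $\Gamma^{2/3}=\mathcal O((\Pi\log n)^{2/3}\log^2n)$, as claimed. ∎

The last lemma describes the hard problem. It replaces the bilinear chain of [19], [4] by an $s$-regular tree. Every ordering of the groups then appears as a branch, and a short schedule can follow only a small fraction of the branches.

A *word* is a finite string over $[s]$ with no two equal adjacent letters. Let $x$ and $y$ be square-summable vectors indexed by words. Let $P_a$ be the involution that deletes the first letter of a word if that letter is $a$, and prepends $a$ otherwise. It acts on vectors as a symmetric isometry. Given an $(s,m,r)$-packing, define
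$$\sinh\vartheta=\frac n{\kappa m\sqrt{s-1}},\qquad\varphi=\frac{e^{-\vartheta}}{\sqrt{s-1}},\qquad\beta=\frac{Lm}{2n},$$
$$f_i(x,y)=\frac\mu2\|x\|^2-\frac\mu2\|y\|^2-(\mu+\beta s\varphi)\,x_\emptyset+\begin{cases}\frac L2\langle y,P_ax\rangle,&i\in A_a,\\0,&i\notin\bigcup_aA_a.\end{cases}$$

**Lemma 5 (Hard problem).** *If $\kappa\ge2$, every $f_i$ is $\mu$-SC-SC and satisfies Assumption 2. The words of length at least $t$ carry at least a fraction $e^{-2\vartheta t}$ of $\|z^*\|^2$. If $\hat z$ is supported on subsequences of a string of length $Q$, then*
$$\|\hat z-z^*\|^2\ge\tfrac12e^{-2\vartheta(1+11Q/s)}\|z^*\|^2.$$

*Proof.* The SC-SC property is immediate, and $F_i$ has Lipschitz constant at most $\mu+L/2\le L$.

The operator $P=\sum_aP_a$ is the adjacency operator of the tree of words. The optimality conditions are
$$\mu x+\beta Py=(\mu+\beta s\varphi)\mathbf e_\emptyset,\qquad\mu y=\beta Px.$$
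At a word of length $t$, put the value $(-1)^{\lfloor t/2\rfloor}\varphi^t$ in $x$ if $t$ is even and in $y$ if $t$ is odd. Put zero in the other block.

The equations at the empty word hold directly. Every other word has one parent and $s-1$ children, so its equations reduce to $\mu\varphi=\beta(1-(s-1)\varphi^2)$. This is the definition of $\vartheta$.

Layer $t\ge1$ has $s(s-1)^{t-1}$ words, which share equally the squared norm $\frac s{s-1}e^{-2\vartheta t}$. Layer $0$ has squared norm $1$. The vector is therefore square-summable and equals $z^*$, and the claim about the tail follows.

A string of length $Q$ has at most $\binom Qt\le(eQ/t)^t$ subsequences of length $t$. For $t>11Q/s$, this is at most $((s-1)/2)^t$, which is less than half of layer $t$. So $\hat z$ vanishes on at least half of every layer with $t\ge\lfloor11Q/s\rfloor+1$. The tail estimate completes the proof. ∎

## References

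[1] Y. Huang, J. Xu, J. Chen, and K. H. Johansson, "An optimistic gradient tracking method for distributed minimax optimization," arXiv:2508.21431, 2025.

[2] S. Mukherjee and M. Chakraborty, "A decentralized algorithm for large scale min-max problems," *IEEE CDC*, 2020.

[3] D. Kovalev, A. Beznosikov, A. Sadiev, M. Persiianov, P. Richtárik, and A. Gasnikov, "Optimal algorithms for decentralized stochastic variational inequalities," *NeurIPS*, 2022.

[4] A. Beznosikov, V. Samokhin, and A. Gasnikov, "Distributed saddle-point problems: Lower bounds, near-optimal and robust algorithms," arXiv:2010.13112.

[5] B. Palaniappan and F. Bach, "Stochastic variance reduction methods for saddle-point problems," *NeurIPS*, 2016.

[6] A. Alacaoglu and Y. Malitsky, "Stochastic variance reduction for variational inequality methods," *COLT*, 2022.

[7] Q. Zhou, H. Ye, and L. Luo, "Near-optimal distributed minimax optimization under the second-order similarity," *NeurIPS*, 2024.

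[8] H. Chen, K. Wei, H. Ye, and L. Luo, "A near-optimal algorithm for decentralized convex-concave finite-sum minimax optimization," *NeurIPS*, 2025.

[9] Y. Han, G. Xie, and Z. Zhang, "Lower complexity bounds of finite-sum optimization problems: The results and construction," *J. Mach. Learn. Res.*, 2024.

[10] A. Nabli and E. Oyallon, "DADAO: Decoupled accelerated decentralized asynchronous optimization," *ICML*, 2023.

[11] B. Haeupler, D. Wajc, and G. Zuzic, "Universally-optimal distributed algorithms for known topologies," *STOC*, 2021.

[12] A. Tyurin, "Optimality in decentralized optimization under bandwidth constraints," arXiv:2603.20735, 2026.

[13] G. Kotsalis, G. Lan, and T. Li, "Simple and optimal methods for stochastic variational inequalities, I: Operator extrapolation," *SIAM J. Optim.*, 2022.

[14] D. Zhou, P. Xu, and Q. Gu, "Stochastic nested variance reduction for nonconvex optimization," *J. Mach. Learn. Res.*, 2020.

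[15] F. R. K. Chung, V. Faber, and T. A. Manteuffel, "An upper bound on the diameter of a graph from eigenvalues associated with its Laplacian," *SIAM J. Discrete Math.*, 1994.

[16] M. Imase and B. M. Waxman, "Dynamic Steiner tree problem," *SIAM J. Discrete Math.*, 1991.

[17] S. Khuller, B. Raghavachari, and N. Young, "Balancing minimum spanning trees and shortest-path trees," *Algorithmica*, 1995.

[18] B. Awerbuch, "Complexity of network synchronization," *J. ACM*, 1985.

[19] J. Zhang, M. Hong, and S. Zhang, "On lower iteration complexity bounds for the convex concave saddle point problems," *Math. Program.*, 2022.
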